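# The Critical Range of Bounded Coordination Degrees in Cooperative Repeated Games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the CMARL-CD algorithm of Cui and Zhang, independent learners choose actions through a softmax of coordination degrees. To preserve exploration, the degrees can be confined to an interval. We determine how wide this interval must be. Consider a cooperative repeated game with deterministic rewards and $m\ge3$ optimal joint actions, whose minimum Hamming distance is $d$. Let $W$ be the width of the interval divided by the temperature, and let the learning rate tend to zero. If $W>2\ln(m-1)/d$, the agents are committed to an optimal joint action for all but an exponentially small long-run fraction of the time, whatever the numbers of agents and actions. The threshold is exact in the worst case for every $m\ge3$ and $d\ge1$: below it, there is a game in which commitment is exponentially rare. For $d\ge2$, the greedy joint action in that game almost always earns the lowest reward. Above the threshold, we also find the exact worst-case exponent of the time to first commitment.

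**INDEX TERMS** Multi-agent reinforcement learning, independent learner, coordination degree, stochastic stability.

## I. INTRODUCTION

In cooperative multi-agent reinforcement learning (MARL), an independent learner observes the common reward but not the actions of the other agents [1]. When several joint actions are optimal, finding the maximal reward is not enough. The agents must also agree on which optimal joint action to play [2].

Cui and Zhang [3] proposed cooperative MARL based on the coordination degree (CMARL-CD). Whenever the reward matches or beats the best reward so far, each agent raises the degree of its selected action and lowers the other degrees. Their theorem states that the optimal joint actions are asymptotically stable in a differential equation model, provided that no two of them share a component action. That model has unbounded degrees. Their Algorithm 2, however, confines the degrees to an interval $[c_{\min},c_{\max}]$, and the effect of this interval is not analyzed.

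The interval matters because a degree rises on average only if its action occurs in more than half of the successful plays. Suppose that a task succeeds when exactly one of three agents acts. By symmetry, each agent waits in two thirds of the successes, so all three learn to wait. The small random differences that could break the symmetry are erased at the ends of the interval. We therefore ask how wide the interval must be for the agents to coordinate in the long run.

We answer this question for repeated games with deterministic rewards and $m\ge3$ optimal joint actions, as the learning rate $\delta$ tends to zero. If $T$ is the temperature and $d$ is the minimum Hamming distance between optimal joint actions, the critical width is

$$c_{\max}-c_{\min}=\frac{2T}{d}\ln(m-1).$$

Above this width every such game is learned (Theorem 1). Below it some game with the same $m$ and $d$ is not (Theorem 2). Further widening does not improve the worst-case exponent of the time to first commitment, which is $\exp\{(1+o(1))T\ln^2(m-1)/(2d\delta)\}$ (Lemma 1 and Theorem 3).

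Section II discusses earlier work and Section III fixes the notation. Section IV contains the analysis. Section V presents two tasks that attain the threshold, and Section VI concludes.

## II. RELATED WORK

Earlier analyses can be grouped by the time scale that they describe. The first group replaces the learning rule with a differential equation and studies its critical points. It includes the analyses of learning automata [4], FMRQ [5], and CMARL-CD [3]. Such models do not describe rare transitions between stable points, and these transitions decide the long-run behavior when exploration persists.

The second group studies rare transitions. Marden *et al.* [6] and Chasparis [7] identify the stochastically stable states of payoff-based rules as exploration vanishes. Pemantle and Skyrms [8] obtain exponential absorption times for discounted reinforcement models. Our proof compares the cost of leaving a set with the cost of returning to it. This idea comes from Freidlin–Wentzell theory [9] and Ellison's radius–coradius theorem [10]. Our use of exponential drift inequalities follows Hajek [11].

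The task in which exactly one agent must act is known as the Platonia dilemma. Castellini *et al.* [12] observed experimentally that factored value networks overrate the joint action in which nobody acts. The underlying inconsistency of componentwise majorities is the discursive dilemma of judgment aggregation [13].

The present work differs in two respects. First, compared with [3], it treats the random process from every initial state and permits shared component actions. Second, compared with [6] and [7], exploration stays fixed, and we find exactly how much of it the rule tolerates in the worst case. We know of no earlier analysis of the bounded rule.

## III. PRELIMINARIES OF REPEATED GAMES AND MARKOV CHAINS

### A. REPEATED GAMES

There are $n$ agents with finite action sets $A_1,\dots,A_n$. They receive a common reward that is a deterministic function of the joint action. Let $S$ be the set of optimal joint actions, with $m=|S|\ge3$. The distance between two joint actions is the number of agents whose actions differ, and $d$ is the minimum distance between distinct members of $S$. We write

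$$\kappa=m-1,\qquad \ell=\ln\kappa,\qquad \Lambda=\frac{\ell^2}{2d}.$$

### B. MARKOV CHAINS

For a Markov chain $(X_k)$ with transition operator $P$, let $\langle f\rangle=\limsup_N N^{-1}\sum_{k<N}f(X_k)$. If $g$ is bounded, the averages of $(Pg-g)(X_k)$ tend to zero by the strong law for martingales. Hence, for bounded functions,

$$Pg-g\le f_2-f_1\quad\Longrightarrow\quad\langle f_1\rangle\le\langle f_2\rangle\ \text{ almost surely}.\tag{1}$$

## IV. CMARL-CD WITH BOUNDED COORDINATION DEGREES

### A. FORMULATION OF THE ALGORITHM

We consider Algorithm 2 of [3] with episodes of one step. Let $c^i_j$ be the coordination degree of action $j$ of agent $i$, and put

$$x_{ij}=\frac{c^i_j-c_{\min}}{T},\qquad W=\frac{c_{\max}-c_{\min}}{T}>0,\qquad \eta=\frac{\delta}{T}.$$

In each game, agent $i$ independently selects $j$ with probability proportional to $e^{x_{ij}}$. If the reward is at least as large as every earlier reward, the agent adds $\eta$ to the coordinate of its selected action and subtracts $\eta$ from its other coordinates. Each coordinate is then clipped to $[0,W]$. Otherwise nothing changes.

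All limits are taken as $\eta\to0$, with the game and $W$ fixed. The symbols $C$ and $\gamma$ denote positive constants independent of $\eta$.

For $v\in S$, let $x^v$ be the corner with $x^v_{ij}=W$ if $j=v_i$ and $x^v_{ij}=0$ otherwise. We use three definitions.

- A state $x$ is *$\rho$-committed* if $\|x-x^v\|_\infty\le\rho$ for some $v\in S$. For $\rho<W/2$, the greedy joint action is then $v$.
- A set of states is *rare* if there is $\gamma>0$ such that, for all small $\eta$ and every initial state, the upper long-run fraction of games spent in it is almost surely at most $e^{-\gamma/\eta}$.
- The game is *learned* if, for every $\rho>0$, the states that are not $\rho$-committed form a rare set.

Every joint action always has probability at least $\nu=\prod_i(|A_i|e^W)^{-1}$. An optimal joint action is therefore played after at most $1/\nu$ games on average. From then on, updates occur exactly at optimal plays. The states at successive updates form a Markov chain $(X_k)$, in which $a\in S$ is drawn with probability

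$$\mu_x(a)\propto\exp\Big(\sum_i x_{i,a_i}\Big).$$

Given this chain, the numbers of games between updates are independent geometric variables with means in $[1,1/\nu]$. It thus suffices to prove rarity, and exponential bounds on hitting times, for $(X_k)$.

Fix $v\in S$. For a coordinate $q=(i,j)$, let $y_q=|x_q-x^v_q|$. For $a\in S$, let $D_a$ be its distance from $v$, and let

$$B_a=\bigcup_{i:\,a_i\ne v_i}\{(i,v_i),(i,a_i)\}.$$

Drawing $a$ raises $y_q$ by $\eta$ for $q\in B_a$ and lowers every other $y_q$ by $\eta$, subject to clipping. Moreover,

$$w_a:=\frac{\mu_x(a)}{\mu_x(v)}=\exp\Big(\sum_{q\in B_a}y_q-D_aW\Big).\tag{2}$$

We have $|B_a|=2D_a$, and $|B_a\triangle B_b|$ is twice the distance between $a$ and $b$. Hence

$$|B_a\cap B_b|\le D_a+D_b-d\qquad(a\ne b).\tag{3}$$

### B. ANALYSIS ABOVE THE THRESHOLD

The first lemma bounds the time needed to commit.

*Lemma 1:* For every $W,\rho>0$, the expected number of games until the state is $\rho$-committed is at most $e^{(\Lambda+o(1))/\eta}$, uniformly in the initial state.

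*Proof:* Start $(X_k)$ at $x$. Let $v$ maximize $\mu_x$, and let $y^0$ be the corresponding initial displacement. By (2), $\sum_{q\in B_a}y^0_q\le D_aW$ for all $a\in S$.

Fix an integer $N$ and $0<\varepsilon\le\rho$. Say that a state is at level $j$ if $y_q\le(1-j/N)y^0_q+\varepsilon$ for all $q$. The initial state is at level $0$, and a state at level $N$ is $\rho$-committed. As long as

$$y_q\le(1-j/N)y^0_q+2\varepsilon\quad\text{for all }q,\tag{4}$$

equation (2) gives $\mu_x(v)\ge1/(1+e^{g_j})$, where

$$g_j=\max\{\varepsilon,\ \ell+4n\varepsilon-djW/N\}.$$

Starting from level $j$, introduce a random walk $Z$ with $Z_0=0$, steps $\pm\eta$, and upward probability $1/(1+e^{g_j})$. Couple it to the chain so that, while (4) holds, $v$ is drawn whenever $Z$ steps up. By induction,

$$y_q(k)\le\max\Big\{y_q(0)-Z_k,\ \max_{i\le k}Z_i-Z_k\Big\}.$$

Consider the event that $Z$ reaches $W/N$ within $C/\eta$ steps without first falling more than $\varepsilon$ below its running maximum. On this event, (4) persists and the chain reaches level $j+1$.

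If the upward and downward probabilities are exchanged, the event has probability tending to one for large $C$. Indeed, the drift is then positive, and a fall of more than $\varepsilon$ from any given time has probability at most $e^{-g_j\varepsilon/\eta}$. Every path stopped on reaching $W/N$ has likelihood ratio $e^{-g_j\lceil W/(N\eta)\rceil}$ between the original and exchanged walks. For small $\eta$, the original probability is at least half of this number.

The chain therefore passes all levels within $C/\eta$ updates with probability at least $\gamma\exp(-\frac{W}{N\eta}\sum_{j<N}g_j)$. As $N\to\infty$ and $\varepsilon\to0$,

$$\frac WN\sum_{j<N}g_j\longrightarrow\int_0^W\max\{\ell-du,0\}\,\mathrm du\le\Lambda.$$

Repeating the attempt after each failure proves the lemma. ■

The next lemma will control departures from a corner. Given $p_1,\dots,p_\kappa\in[0,1]$, an index $b$, and $s\in(0,2]$, define

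$$L_{b,s}(t,\theta)=e^{-(1+p_b)t+\theta s}+\sum_{a\ne b}\min\Big\{1,\frac{2+2p_a-s}{s}\Big\}\,e^{-(1+p_a)t+\theta\min\{s,1+p_a\}}.$$

*Lemma 2:* There are $t_0,\theta^*\in(0,\ell]$ with $(2\ell-t_0)\theta^*=\ell^2$ such that, for all $b$ and $s$, we have $L_{b,s}\le1$ on the segment from $(t_0,0)$ to $(2\ell,\theta^*)$.

*Proof:* Each $L_{b,s}$ is convex, so it suffices to check the endpoints. Put

$$Q=\frac1\kappa\max_b\sum_{a\ne b}p_a\kappa^{-p_a},\qquad\theta^*=\ell-\alpha,\qquad t_0=2\ell-\frac{\ell^2}{\ell-\alpha}.$$

(i) The upper endpoint satisfies the bound whenever $Q/2\le\alpha<\ell$. Since $L_{b,s}\le L_{b,1}$ for $s\le1$, assume $s\in[1,2]$. Then

$$\min\{1,(2+2p-s)/s\}\le2+p-s.$$

This is clear for $s\le1+p$, and otherwise it follows from $(s-1-p)(2-s)\ge0$. Consequently,

$$L_{b,s}(2\ell,\theta^*)\le\kappa^{s-2}e^{-\alpha s}+\frac{e^{-\alpha}}{\kappa}\sum_{a\ne b}(2+p_a-s)\kappa^{-p_a}.$$

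The right side is convex in $s$. At $s=2$ it is at most $e^{-2\alpha}+e^{-\alpha}Q\le1$, because $Q\le2\sinh\alpha$. For $s=1$, the inequalities $(1+\ell p)\kappa^{-p}\le1$ and $\ell\ge1/2$ give $(1+p)\kappa^{-p}\le1+p\kappa^{-p}/2$. The right side is then at most $e^{-\alpha}(1+Q/2)\le1$.

It remains to choose such an $\alpha$ with

$$\sum_a e^{-(1+p_a)t_0}\le1,\tag{5}$$

which gives the bound at the lower endpoint.

(ii) Let $\kappa\ge3$. Then $\ell>1$ and $Q\le1/(e\ell)\le2/5$. Take $\alpha=Q/2$. We obtain $\ell-t_0=\alpha/(1-\alpha/\ell)\le5Q/8\le1/4$, so $t_0\ge3/4$. Since $e^{-pt_0}\le1-t_0p\kappa^{-p}$, the sum in (5) is at most

$$e^{\ell-t_0}(1-t_0Q)\le e^{5Q/8-3Q/4}\le1.$$

(iii) Let $\kappa=2$ and $p=\max\{p_1,p_2\}$, so that $Q=p2^{-p}/2$. Take $\alpha=0.4\ell p/(1+0.8p)$. Then $\alpha\ge Q/2$, because $1.6\ell\,2^p\ge1.1+0.75p\ge1+0.8p$.

Here $t_0=\ell/(1+0.4p)$. With $u=p/(1+0.4p)\in[0,1]$, the sum in (5) is at most $(2^{0.4u}+2^{-0.6u})/2$. This convex function equals $1$ at $u=0$ and $3/2^{1.6}<1$ at $u=1$. ■

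*Theorem 1:* Consider any cooperative repeated game with deterministic rewards and $m\ge3$ optimal joint actions at minimum distance $d$. If $W>2\ln(m-1)/d$, the game is learned.

*Proof:* Fix $\rho>0$ and put $\zeta=dW/2-\ell>0$.

(i) *Construction of a Lyapunov function.* Fix $v\in S$. Apply Lemma 2 with $p_a=\min\{D_a/d-1,1\}$ for $a\in S\setminus\{v\}$. Let $\theta(t)$ equal $0$ for $t\le t_0+\zeta$, equal $\theta^*$ for $t\ge2\ell+\zeta$, and be linear in between. Every term of $L_{b,s}$ decays in $t$ at rate at least one, so

$$L_{b,s}(t-\zeta/2,\theta(t))\le e^{-\zeta/2}\qquad(t\ge t_0+\zeta).\tag{6}$$

For real $V$, define

$$U(V)=\int_0^V\theta\big(d(W-u)\big)\,\mathrm du.$$

This function is concave, $0\le U'\le\ell$, and $\sup U=\Lambda+\zeta\theta^*/d>\Lambda$.

Choose $R>\Lambda$ that is smaller than $\sup U$ for every $v$. There is $\theta_0>0$ such that, for every $v$, $U'\ge\theta_0$ wherever $U\le R$. Choose $\varepsilon>0$ so that, for every $v$,

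$$\varepsilon\le\rho/2,\qquad 3d\varepsilon\le\zeta/2,\qquad \ell\varepsilon<\min\{R-\Lambda,\ U(\rho/(2n))\}.\tag{7}$$

For $b\in S\setminus\{v\}$ and $\sigma\subseteq B_b$, set

$$V_{b,\sigma}=\frac1{D_b}\sum_{q\in\sigma}(y_q-\varepsilon),\qquad V=\max_{b,\sigma}V_{b,\sigma},\qquad M_v=\sum_{b,\sigma}e^{U(V_{b,\sigma})/\eta}.$$

An update changes each $V_{b,\sigma}$ by at most $2\eta$. It therefore changes each term of $M_v$ by a factor of at most $e^{2\ell}$.

(ii) *The drift inequality.* Put $K=e^{R/\eta}$. We claim that, for small $\eta$,

$$PM_v\le(1-\gamma)M_v+Ce^{\ell\varepsilon/\eta}\quad\text{wherever }M_v<K.\tag{8}$$

If $V\le\varepsilon$, then $PM_v\le Ce^{\ell\varepsilon/\eta}$. Suppose that $V>\varepsilon$, and call $(b,\sigma)$ *active* if $V_{b,\sigma}\ge V-\varepsilon/(2n)$. Since $U(V)<R$, each inactive term is at most $e^{-\theta_0\varepsilon/(2n\eta)}M_v$. The inactive terms thus contribute $o(1)M_v$ to $PM_v$.

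Let $(b,\sigma)$ be active. Then $\sigma$ is nonempty. Also $y_q\ge\varepsilon/2$ for all $q\in\sigma$, since otherwise deleting $q$ would give a value larger than $V$. For $\eta\le\varepsilon/2$, none of these displacements is clipped at zero in the next update. Write

$$s=|\sigma|/D_b\in[1/n,2],\qquad t=d(W-V_{b,\sigma}),\qquad\theta=\theta(t)\ge\theta_0.$$

In particular, $t>t_0+\zeta$. By (2), the definition of $V$, and (7),

$$w_a\le e^{-D_a(W-V-2\varepsilon)}\le e^{-(1+p_a)(t-\zeta/2)}\le1\qquad(a\ne v).\tag{9}$$

It follows that $\mu_x(v)\ge1/m$.

Drawing $a$ increases $V_{b,\sigma}$ by at most $\eta(2|\sigma\cap B_a|/D_b-s)$. By (3) and $D_b\ge d$, this is at most $\eta\Delta_a$, where

$$\Delta_v=-s,\qquad\Delta_b=s,\qquad\Delta_a=\min\{s,\,2+2p_a-s\}\ \text{ otherwise}.$$

Since $U$ is nondecreasing and concave, the active term is multiplied by at most $e^{\theta\Delta_a}$. For $0\le\Delta\le s$, convexity of $\sinh$ on $[0,\infty)$ gives

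$$e^{\theta\Delta}-1\le\frac{\Delta}{s}\,e^{\theta(\Delta+s)/2}\,(1-e^{-\theta s}).$$

Combining this with (9) and (6), the expected multiplier is at most

$$\begin{aligned}&1+\mu_x(v)\Big[e^{-\theta s}-1+\sum_{a\ne v}w_a(e^{\theta\Delta_a}-1)\Big]\\&\quad\le1-\mu_x(v)(1-e^{-\theta s})\big[1-L_{b,s}(t-\zeta/2,\theta)\big]\\&\quad\le1-\tfrac1m(1-e^{-\theta_0/n})(1-e^{-\zeta/2}).\end{aligned}$$

Summing over the terms proves (8).

(iii) *Long-run frequencies.* Let $M=\min_vM_v$ and $g=\min\{M,K\}$. By (8),

$$Pg-g\le Ce^{\ell\varepsilon/\eta}-\gamma M\mathbf 1_{\{M<K\}}.$$

Therefore (1) yields

$$\langle M\mathbf 1_{\{M<K\}}\rangle\le Ce^{\ell\varepsilon/\eta}.\tag{10}$$

Let $H(x)$ be the expected number of updates needed to reach $\{M<K\}$. Every $\varepsilon$-committed state has $M\le C<K$. Lemma 1 thus gives $\sup H\le e^{(\Lambda+o(1))/\eta}$. One update multiplies $M$ by at most $e^{2\ell}$, so

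$$PH-H\le(\sup H)\,\mathbf 1_{\{Ke^{-2\ell}\le M<K\}}-\mathbf 1_{\{M\ge K\}}.$$

By (1) and (10),

$$\langle\mathbf 1_{\{M\ge K\}}\rangle\le e^{(\Lambda+\ell\varepsilon-R+o(1))/\eta}.$$

Hence $\{M\ge K\}$ is rare by (7).

Finally, a coordinate outside all the sets $B_a$ moves in the same direction at every update. After $\lceil W/\eta\rceil$ updates it agrees with every optimal corner. From then on, a state that is not $\rho$-committed has $V\ge\rho/(2n)$ for every $v$. It therefore has $M\ge\min_v e^{U(\rho/(2n))/\eta}$. By (7) and (10), such states with $M<K$ are also rare. ■

### C. ANALYSIS BELOW THE THRESHOLD

Write $S=\{a^1,\dots,a^m\}$. We call the game a *block game* if there are variables $\xi_{hl}$, for $1\le h\le m$ and $1\le l\le d$, with the following properties.

1. Each $\xi_{hl}$ has the form $x_q$ or $W-x_q$, and which form it has depends only on $l$.
2. The variable $\xi_{hl}$ steps up when $a^h$ is drawn and down otherwise, subject to clipping.
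3. The probability $\mu_x(a^h)$ is proportional to $\exp(\sum_l\xi_{hl})$.

At the corner of $a^h$, the variables of block $h$ equal $W$ and those of the other blocks equal zero. Section V gives a block game for every $m\ge3$ and $d\ge1$.

*Theorem 2:* In a block game with $W<2\ln(m-1)/d$, the set $\{\max_{h,l}\xi_{hl}>\rho\}$ is rare for every $\rho>0$. In particular, the $\rho$-committed states are rare for $\rho<W/2$, and the game is not learned.

*Proof:* Fix $h$ and let $z=\max_l\xi_{hl}$. This variable also takes clipped steps $\pm\eta$. Each of the other $\kappa$ blocks has weight at least one, so the upward probability is at most

$$\pi(z)=\frac1{1+e^{\ell-dz}}.\tag{11}$$

Let $I_0=\{0\}$, $I_j=((j-1)\eta,j\eta]$, and $f_j=\langle\mathbf 1_{\{z\in I_j\}}\rangle$. For $j\eta<W$, the passages from $\{z\le j\eta\}$ to its complement are exactly the upward steps from $I_j$. The reverse passages are exactly the downward steps from $I_{j+1}$. Their numbers differ by at most one. The strong law for martingales gives

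$$\big(1-\pi((j+1)\eta)\big)f_{j+1}\le\pi(j\eta)f_j.$$

By induction, whenever $(j-1)\eta<W$,

$$\big(1-\pi(j\eta)\big)f_j\le\exp\Big(\sum_{i<j}(di\eta-\ell)\Big)\le e^{-j(\ell-dW/2)}.$$

The factor $1-\pi(j\eta)$ is bounded away from zero, and $\ell-dW/2>0$. Summing over $j>\rho/\eta$ and over $h$ proves the theorem. ■

### D. TIME TO FIRST COMMITMENT

The exponent in Lemma 1 is attained from equal initial degrees, however large the fixed width is.

*Theorem 3:* Consider a block game with $W>2\ell/d$, in which all coordination degrees start at the same value. Fix $0<\rho<W/2$, and let $\tau$ be the number of games until the state is $\rho$-committed. Then $\eta\ln\tau\to\Lambda$ in probability.

*Proof:* Lemma 1 and Markov's inequality give the upper bound. We prove the lower bound in two steps.

(i) The time of the first optimal play is bounded in probability. Hence $(X_k)$ starts within $o(1)$ of the initial state, in probability. Let $\bar\xi$ start from the initial values of $\xi$ and take clipped steps $-\eta(1-2/m)$. Its blocks remain identical, so its step equals the mean step $\eta(2\mu(a^h)-1)$ evaluated at $\bar\xi$. It reaches zero by update $k_0=\lceil3W/\eta\rceil$.

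Two clipped sequences differ by at most their initial difference plus twice the largest absolute partial sum of the differences of their steps. Indeed, while one sequence is strictly above the other, clipping can only reduce the gap. For $\xi$ and $\bar\xi$, the $k$th partial sum is a martingale with variance at most $k\eta^2$ plus a term bounded by $C\eta\sum_{i<k}\|\xi(i)-\bar\xi(i)\|_\infty$. The inequalities of Doob and Gronwall give

$$\max_{k\le k_0}\|\xi(k)-\bar\xi(k)\|_\infty\to0\quad\text{in probability}.$$

Fix $0<\varepsilon<\Lambda/\ell$. With probability tending to one, no commitment occurs by update $k_0$, and all $\xi_{hl}(k_0)\le\varepsilon$.

(ii) Fix $h$, let $z=\max_l\xi_{hl}$, and put $g=\exp((\ell z-dz^2/2)/\eta)$. For small $\eta$ and $\eta\le z<\ell/d$, an upward or downward step multiplies $g$ by at most $e^{\ell-dz}$ or $e^{-(\ell-dz)}$, respectively. By (11), $Pg\le g$ there. For $z<\eta$ we have $Pg\le e^{2\ell}$.

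When $z$ first reaches $\ell/d$, we have $g\ge e^{\Lambda/\eta-d\eta/2}$. By optional stopping, the probability that this happens within $N$ updates from $z\le\varepsilon$ is at most

$$\big(e^{\ell\varepsilon/\eta}+Ne^{2\ell}\big)\,e^{d\eta/2-\Lambda/\eta}.$$

This tends to zero for $N=\lceil e^{\Lambda'/\eta}\rceil$ with any $\Lambda'<\Lambda$. Commitment requires $z\ge W-\rho>\ell/d$ for some $h$, so a union bound completes the proof. ■

## V. ANALYTICAL STUDIES OF TWO TASKS

### A. TASK 1: UNIQUE COMPONENT ACTIONS

Suppose that no two optimal joint actions share a component action, as in Theorem 1 of [3]. Then $d=n$, and the game is a block game with $\xi_{hi}=x_{i,a^h_i}$.

By Theorems 1 and 2, *every* such game with $m\ge3$ is learned if $W>2\ln(m-1)/n$, and *none* is learned if $W<2\ln(m-1)/n$. The hypothesis used for the unbounded model therefore does not by itself ensure learning with bounded degrees.

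### B. TASK 2: CHOOSING ONE VOLUNTEER TEAM

Given $m\ge3$ and $d\ge1$, form $m$ teams of $\lfloor d/2\rfloor$ agents. Each team member can *go* or *wait*. If $d$ is odd, add a dispatcher with actions $1,\dots,m$. In the joint action $a^h$, team $h$ goes, all other teams wait, and the dispatcher, if present, selects $h$. These $m$ joint actions earn $1$, and all others earn $0$.

Any two optimal joint actions are at distance $d$. Let block $h$ consist of $x_{i,\mathrm{go}}$ and $W-x_{i,\mathrm{wait}}$ for the members $i$ of team $h$, together with the dispatcher's coordinate $h$ if $d$ is odd. This makes the task a block game. Thus the threshold in Theorem 1 and the exponent in Lemma 1 are attained for every $m$ and $d$.

For $d\ge2$ and $W<2\ell/d$, Theorem 2 shows that every team member prefers to wait, outside a rare set. The greedy joint action then earns $0$. For $d=1$ the failure is milder: the dispatcher does not commit, but any greedy choice is optimal.

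Both stochastic-game experiments in [3] use $W=2.5$. Table 1 gives the number of optimal joint actions that this width supports in repeated games.

**TABLE 1.** Largest $m$ for which every game with minimum distance $d$ is learned when $W=2.5$.

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Largest $m$ | 4 | 13 | 43 | 149 |

The case $d=2$ of Task 2 is the Platonia dilemma. At this width it is learned by 13 agents, whereas with 14 agents the greedy joint action is almost always that nobody goes. These statements concern small learning rates and one-step episodes, so they do not predict the outcomes of the multi-step experiments in [3].

## VI. CONCLUSION

For cooperative repeated games with deterministic rewards and $m\ge3$ optimal joint actions, the worst-case critical range of the coordination degrees is $2T\ln(m-1)/d$ as the learning rate tends to zero. The numbers of agents and actions enter only through $m$ and $d$. A wider interval ensures long-run coordination, but no fixed width removes the exponential worst-case delay before the first commitment. The behavior exactly at the threshold and the extension to multi-step stochastic games remain open.

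## REFERENCES

[1] C. Claus and C. Boutilier, "The dynamics of reinforcement learning in cooperative multiagent systems," in *Proc. AAAI*, 1998, pp. 746–752.

[2] L. Matignon, G. J. Laurent, and N. Le Fort-Piat, "Independent reinforcement learners in cooperative Markov games: A survey regarding coordination problems," *Knowl. Eng. Rev.*, vol. 27, no. 1, pp. 1–31, 2012.

[3] H. Cui and Z. Zhang, "A cooperative multi-agent reinforcement learning method based on coordination degree," *IEEE Access*, vol. 9, 2021, doi: 10.1109/ACCESS.2021.3110255.

[4] P. S. Sastry, V. V. Phansalkar, and M. A. L. Thathachar, "Decentralized learning of Nash equilibria in multi-person stochastic games with incomplete information," *IEEE Trans. Syst., Man, Cybern.*, vol. 24, no. 5, pp. 769–777, 1994.

[5] Z. Zhang, D. Zhao, J. Gao, D. Wang, and Y. Dai, "FMRQ—A multiagent reinforcement learning algorithm for fully cooperative tasks," *IEEE Trans. Cybern.*, vol. 47, no. 6, pp. 1367–1379, 2017.

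[6] J. R. Marden, H. P. Young, G. Arslan, and J. S. Shamma, "Payoff-based dynamics for multiplayer weakly acyclic games," *SIAM J. Control Optim.*, vol. 48, no. 1, pp. 373–396, 2009.

[7] G. C. Chasparis, "Stochastic stability of perturbed learning automata in positive-utility games," 2017, *arXiv:1709.05859*.

[8] R. Pemantle and B. Skyrms, "Time to absorption in discounted reinforcement models," 2004, *arXiv:math/0404107*.

[9] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Berlin, Germany: Springer, 2012.

[10] G. Ellison, "Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution," *Rev. Econ. Stud.*, vol. 67, no. 1, pp. 17–45, 2000.

[11] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, no. 3, pp. 502–525, 1982.

[12] J. Castellini, F. A. Oliehoek, R. Savani, and S. Whiteson, "The representational capacity of action-value networks for multi-agent reinforcement learning," 2019, *arXiv:1902.07497*.

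[13] C. List and P. Pettit, "Aggregating sets of judgments: An impossibility result," *Econ. Philos.*, vol. 18, no. 1, pp. 89–110, 2002.
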